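# The Communication Cost of Symmetric Pivoting in Classical Cholesky Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Cholesky factorization of an $N\times N$ matrix when the pivots are chosen during the computation. We consider *classical* algorithms in exact arithmetic. They perform each usual operation once, in any order, never retract a pivot, and may branch on polynomial tests of bounded degree. Our lower bounds cover diagonal pivoting, the Bunch–Kaufman rule, and every rule that keeps the multipliers bounded.

With a fast memory of size $16\le S\le N^2$, the optimal worst-case I/O volume of such algorithms is
$$\Theta\Big(\frac{N^3}{\sqrt S}+\min\Big\{N^{5/2},\frac{N^4}{S}\Big\}\Big).$$
This exceeds the cost of unpivoted Cholesky, and of LU with partial pivoting, by a factor of up to order $N^{1/4}$.

On $P$ processors with balanced input or balanced work and local memories of size $S$, the optimal bandwidth cost along the critical path is
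$$\Theta\Big(\frac{N^3}{P\sqrt S}+\frac{N^2}{P^{3/5}}\Big),$$
provided that $P$ and $SP/N^2$ exceed suitable constants and $P^{3/5}\log P\le N$. The upper bound comes from a new algorithm for exact diagonal pivoting, which improves on the cost $N^2/\sqrt P$ of two-dimensional layouts. The lower bound rules out the cost $N^2/P^{2/3}$ that is attainable without pivoting.

## 1 Introduction

Symmetric factorizations often require pivoting. Cholesky with diagonal pivoting is the standard tool for nearly singular matrices and for low-rank approximation, and the Bunch–Kaufman factorization is the standard solver for symmetric indefinite systems. These kernels have the same leading arithmetic cost as plain Cholesky. It is natural to ask whether they also have the same communication cost.

Without pivoting, this cost is well understood. Beaumont, Eyraud-Dubois, Vérité and Langou [7] prove that, with a fast memory of size $S$, the leading term of the optimal I/O volume is $\frac{1}{3\sqrt2}\frac{N^3}{\sqrt S}$. They conclude that symmetry increases the *operational intensity*, the number of operations per word moved, by a factor $\sqrt2$ over LU. For LU, partial pivoting is almost free: Toledo's recursive algorithm [23] moves $O(N^3/\sqrt S+N^2\log N)$ words. For symmetric pivoting, we know of no classical algorithm that achieves this for all $S$, and of no earlier lower bound that forbids it.

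The difficulty is specific to the symmetric case. With partial pivoting, the next column to eliminate is known in advance, so its updates can be prepared. With symmetric pivoting, any remaining column may come next. A schedule must either keep all columns nearly up to date, or catch up on one column at the last moment through a matrix–vector product. This effect is invisible in the graph of arithmetic operations: once the pivot order is fixed, the graph is that of plain Cholesky.

In this paper we determine the cost of not knowing the order. All lower bounds concern the classical pivoting algorithms of Section 3, with tests of fixed degree. After reviewing related works in Section 2, we present four contributions:

- a reduction showing that, on suitable positive definite matrices, such an algorithm can anticipate only a constant number of pivots (Section 3.3);
- a sequential lower bound $\Omega(\min\{N^{5/2},N^4/S\})$, which holds in addition to the known bound $\Omega(N^3/\sqrt S)$ (Section 4.1);
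- a parallel lower bound $\Omega(N^2/P^{3/5})$ for balanced algorithms and sufficiently large $P\le N^2$, even with unlimited memory (Section 4.2);
- matching algorithms for diagonal pivoting: a tuned version of the usual blocked algorithm (Section 5.1), and a new parallel algorithm that is optimal when $P^{3/5}\log P\le N$ and $S$ is at least a suitable multiple of $N^2/P$ (Section 5.2).

The sequential complexity has three regimes.

| Fast memory | Optimal number of loads |
|---|---|
| $1\ll S\ll N$ | $(1+o(1))\,N^3/(3\sqrt2\sqrt S)$ |
| $N\le S\le N^{3/2}$ | $\Theta(N^{5/2})$ |
| $N^{3/2}\le S\le N^2$ | $\Theta(N^4/S)$ |

The gain of [7] therefore survives pivoting as long as the memory is much smaller than one column. Once a column fits, enlarging the memory by a factor $\sqrt N$ saves only a constant factor. For $N\ll S\ll N^{3/2}$ we also obtain the leading constant, for those schedules of diagonal pivoting that update the whole diagonal before each search and depend on the data only through the pivots found. Their optimal volume is $(\frac25+o(1))N^{5/2}$. This is an operational intensity of $\frac5{12}\sqrt N$ multiplications per load, independent of $S$.

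Our lower bounds do not apply to methods that use additional arithmetic, such as sketches, discarded trial eliminations or fast matrix multiplication. We count words and not messages.

## 2 Related Works

### 2.1 Two-level sequential model

Hong and Kung [16] introduce the model and prove the bound $\Omega(N^3/\sqrt S)$ for classical matrix multiplication. Ballard *et al.* [6] extend it to many factorizations, including $LDL^{\mathsf T}$ with any pivot order. Beaumont *et al.* [7] find the leading constant for Cholesky and for the symmetric rank-$k$ update (SYRK), using *triangle blocks*. Al Daas *et al.* [1, 2] extend this approach to other symmetric products and to parallel machines. Eyraud-Dubois *et al.* [15] obtain stronger bounds for kernels such as Gram–Schmidt by exploiting their dependencies. In all these works, the schedule may know the whole computation in advance.

LAPACK implements diagonal pivoting by delaying the updates within a panel [18]. Known ways to reduce communication further change the computation. Ballard *et al.* [4] obtain a communication-optimal factorization $LTL^{\mathsf T}$ in which $T$ is banded. For rank-revealing QR, pivots can be selected by tournaments [12] or from a random sketch [13]. Our results show that for symmetric elimination some change of this kind is necessary.

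The choice between updating everything early and answering one query late also appears in dynamic algorithms. It underlies Pătraşcu's multiphase problem [19] and the hinted matrix–vector problem of van den Brand, Nanongkai and Saranurak [8]. The latter is the closest precedent for our argument. It gives running-time bounds that depend on a conjecture, whereas we bound communication unconditionally in a restricted model. Our hard inputs have widely separated scales. This is a familiar device for algebraic decision trees [14] and for worst cases of pivoted Cholesky [11].

### 2.2 Parallel model

For balanced classical matrix multiplication, some processor moves $\Omega(N^3/(P\sqrt S)+N^2/P^{2/3})$ words [17, 5]. With enough memory, elimination without pivoting attains $O(N^2/P^{2/3})$ [22]. Solomonik and Demmel [21] cover the whole range of memory sizes with 2.5D algorithms, including LU with tournament pivoting up to logarithmic factors. Solomonik *et al.* [20] prove trade-offs between bandwidth and synchronization, whereas our lower bound places no limit on synchronization. For exact diagonal pivoting, the best earlier cost we are aware of is the $O(N^2/\sqrt P)$ of a two-dimensional layout.

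## 3 Assumptions and Methodology

In the *sequential model*, the input starts in an unbounded slow memory, and arithmetic takes place in a fast memory of $S$ words. As in [7], the cost $Q$ is the number of loads. Our algorithms make $O(Q)$ stores, so counting stores would not change any order of magnitude.

In the *parallel model*, there are $P$ processors with $S$ words each, where $S$ may be infinite. In one *time slot*, each processor may send one word and receive one word. Computation is instantaneous, and the cost $W$ is the number of slots. This is the bandwidth cost along the critical path. An algorithm is *balanced* if, for a fixed constant $\gamma$, at least one of the following holds:

- every processor starts with at most $\gamma N^2/P$ input words;
- every processor performs at most $\gamma N^3/P$ multiplications.

### 3.1 Classical pivoting algorithms

Let $\mathbf A=(a_{ij})$ be symmetric positive definite. A *pivot order* is a permutation $p=(p_1,\dots,p_N)$, and $R_k$ is the set of indices other than $p_1,\dots,p_k$. Rows keep their original names. Step $k$ uses the Schur complement
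$$s_{ij}=a_{ij}-\sum_{l<k}\ell_{il}\ell_{jl}\qquad(i,j\in R_{k-1})$$
to produce column $k$ of the factor:
$$\ell_{p_kk}=\sqrt{s_{p_kp_k}},\qquad \ell_{ik}=s_{ip_k}/\ell_{p_kk}\quad(i\in R_k).\tag{1}$$
For $i,j\in R_l$, the term $-\ell_{il}\ell_{jl}$ is a *product* of the pair $\{i,j\}$. A *partial sum* of this pair is a sum of some of its products and possibly $a_{ij}$. A *word* is a partial sum or a factor entry.

**Definition 3.1.** For given $N$ and machine, a *classical algorithm of degree $d\ge1$* is a finite decision tree with the following instructions:

- move, copy or delete a word;
- choose the next pivot, irrevocably;
- form a product, add two partial sums of the same pair, or compute an entry by (1) once its pivot is chosen;
- branch on a coin flip, or on the sign of a real polynomial of degree at most $d$ in the inputs and the words computed so far.

There is no recomputation: each product and each factor entry is computed once, and each partial sum is an operand of one arithmetic operation.

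Tests are free, wherever their arguments are stored, and all processors learn their outcomes. This only strengthens the lower bounds; our algorithms pay for the data that they compare. Index bookkeeping is not counted. The cost of a randomized algorithm is its expected cost on the worst input.

We ask very little of the pivoting rule.

**Definition 3.2.** An index $r$ is *$\tau$-dominant* in a Schur complement if
$$\tau s_{ii}\le s_{rr}\quad\text{and}\quad s_{ii}s_{rr}\le 2s_{ir}^2\qquad\text{for all }i\ne r.$$
An algorithm is *pivoting* if there is $\tau>1$, possibly depending on $N$, such that it always chooses a $\tau$-dominant index when one exists.

Choosing $i\ne r$ would create a multiplier $|s_{ir}|/s_{ii}\ge\sqrt{\tau/2}$. So any algorithm that bounds its multipliers by a function of $N$ is pivoting. This includes *diagonal pivoting*, which chooses the largest $s_{ii}$, its threshold variants, the Bunch–Parlett rule [10] and rook pivoting [3].

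The Bunch–Kaufman rule [9] does not bound its multipliers, but it is pivoting with $\tau=16$. Let $\alpha=(1+\sqrt{17})/8>1/2$, and let $\omega_j$ be the largest off-diagonal magnitude in column $j$. The rule examines a candidate $j$ and the row $r'$ that attains $\omega_j$. It accepts $j$ if $s_{jj}\ge\alpha\omega_j$ or $s_{jj}\omega_{r'}\ge\alpha\omega_j^2$. Otherwise it accepts $r'$ if $s_{r'r'}\ge\alpha\omega_{r'}$.

Suppose that $r$ is $16$-dominant. Then $\omega_r\le s_{rr}/4$, so $r$ passes its test. If $j\ne r$, then $s_{ij}^2\le s_{ii}s_{jj}\le s_{jr}^2/8$ for all $i\ne r$. Hence $r'=r$, $s_{jj}\le\omega_j/\sqrt8$ and $s_{jj}\omega_r\le\omega_j^2/2$. The rule rejects $j$ and accepts $r$.

None of these rules uses a $2\times2$ pivot on a positive definite matrix. Their $LDL^{\mathsf T}$ forms only rescale the factor entries, and their tests involve only partial sums, so the lower bounds apply to these forms too.

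### 3.2 Lower bound methodology

Let $T_k$ be the moment at which the last entry of column $k$ is computed. For $k\le0$, let $T_k$ be the start of the execution. Since $\ell_{ik}$ depends on all earlier entries of row $i$, we have $T_1<T_2<\dots<T_N$.

**Definition 3.3.** An *online schedule with look-ahead $\lambda$* assigns an execution to each pivot order $p$. For every $k$, the execution up to $T_{k-\lambda}$ must depend only on $p_1,\dots,p_{k-1}$, and must compute no entry of column $k$.

We bound the expected cost of an online schedule for a uniformly random order. Conditionally on $p_1,\dots,p_{k-1}$, the state at $T_{k-\lambda}$ is then fixed, while $p_k$ is uniform in $R_{k-1}$.

Consider a schedule of diagonal pivoting that updates the whole diagonal before each search, and depends on the data only through the pivots found. It has look-ahead $1$. For such a schedule, our bounds hold on average over the symmetric permutations of *any* matrix without pivot ties, however well conditioned.

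We also use the symmetric Loomis–Whitney inequality of [1].

**Lemma 3.4.** *A set of off-diagonal products that involves at most $x$ factor entries and at most $y$ pairs has size at most $x\sqrt{y/2}$.*

*Proof.* If $x_l$ of the entries lie in column $l$, this column contributes at most $\min\{x_l^2/2,\,y\}\le x_l\sqrt{y/2}$ products. ∎

### 3.3 Hiding the pivot order

A general algorithm may inspect values to predict future pivots. It may also postpone the rows that seem unlikely to be chosen. We show that in the worst case neither helps much.

**Theorem 3.5.** *For every classical pivoting algorithm of degree $d$, there are positive definite matrices $\mathbf A(p)$, one for each order $p$, with the following property. For every fixed outcome of the coins, the algorithm chooses the order $p$ on $\mathbf A(p)$, and these executions form an online schedule with look-ahead $6d$.*

Fix $p$. Let $\mathbf X$ have a variable $x_{ik}$ in position $(i,k)$ if $i\in R_{k-1}$, and put $x_{ik}=0$ otherwise. For positive values of the variables, $\mathbf A=\mathbf X\mathbf X^{\mathsf T}$ is positive definite. As long as the chosen pivots follow $p$, every computed entry $\ell_{ik}$ equals $x_{ik}$. Every test is then a polynomial of degree at most $2d$ in the variables.

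A *ranking* lists the variables of column $1$ in some order, then those of column $2$, and so on. Give the $s$-th variable the value $t^{(2d+1)^s}$, where $t>0$ is small. Distinct monomials of degree at most $2d$ become distinct powers of $t$. The *leading monomial* of a nonzero test is the one with the smallest power. To compare two monomials, one finds the last variable on which their exponents differ, and the smaller exponent leads.

**Lemma 3.6.** *Let $F\neq0$ be a test made while the pivots follow $p$. Let $m\ge0$, and suppose that no entry $\ell_{il}$ of row $i$ with $l>m$ has been computed. Then, for any ranking, the leading monomial of $F$ contains no variable $x_{il}$ with $l>m+2d$.*

*Proof.* The test is a polynomial $f$ in the computed factor entries and the entries of $\mathbf A$. Put $f_j=\partial f/\partial a_{ij}$ for $j\ne i$ and $f_i=2\,\partial f/\partial a_{ii}$, and view these as polynomials in $\mathbf X$. For $l>m$, the variable $x_{il}$ enters only through $\mathbf A$, so
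$$\frac{\partial F}{\partial x_{il}}=\sum_j x_{jl}\,f_j .\tag{2}$$
The polynomials $f_j$ do not depend on $l$.

Suppose that the leading monomial $\mu$ contains $x_{il}$ with $l>m+2d$. By (2), we have $\mu=x_{il}x_{jl}\nu$ for some $j$ and some monomial $\nu$ of $f_j$. Since $\deg\nu<2d$, there is a column $h$ with $m<h\le m+2d$ that $\nu$ does not involve. Both $x_{ih}$ and $x_{jh}$ are variables, because $h<l$.

Now apply (2) to column $h$. Only the term of index $j$ can contribute the monomial $x_{jh}\nu$, so this monomial occurs in $\partial F/\partial x_{ih}$. Hence $x_{ih}x_{jh}\nu$ occurs in $F$. It has a smaller power of $t$ than $\mu$, a contradiction. ∎

*Proof of Theorem 3.5.* As $t\to0$, the Schur complement at step $k$ satisfies $s_{ij}=x_{ik}x_{jk}(1+o(1))$. There are finitely many orders, rankings and nodes of the tree. We can therefore fix one $t$ for which the following always hold:

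- each nonzero test has the sign of its leading coefficient;
- at step $k$, the row of the first variable of column $k$ is $\tau$-dominant.

Define $\mathbf A(p)$ by the ranking that lists, in each column $k$, row $p_k$ first and then the other rows in increasing order. On this matrix the algorithm follows $p$. Fix the coins.

*Step 1. If $2d<k<N$, every entry $\ell_{i,k-2d}$ with $i\in R_k$ is computed before $p_k$ is chosen.*

Suppose that this fails for $i$, and form a second ranking by moving $x_{ik}$ to the front of column $k$. Apply Lemma 3.6 with $m=k-2d-1$ to each nonzero test made before the choice of $p_k$. Under both rankings, its leading monomial avoids $x_{ik}$. The two rankings compare such monomials in the same way, so the test has the same outcome on both matrices. The algorithm thus chooses $p_k$ on the second matrix as well. But there $i\neq p_k$ is the unique dominant index, a contradiction.

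*Step 2. If $4d<k<N$, column $k-4d$ is complete before $p_k$ is chosen.*

Put $h=k-4d$. For $i\in R_{h+2d}$, the entry $\ell_{ih}$ is computed in time by Step 1 for the index $h+2d$. The other rows of column $h$ are the $p_j$ with $h\le j\le k-2d$. Take any $i'\in R_k$. By Step 1, $\ell_{i',k-2d}$ is computed in time. Hence so are $\ell_{i'j}$, then $\ell_{p_jj}$, and then $\ell_{p_jh}$.

*Step 3. The look-ahead is $6d$.*

Let $6d<k\le N$. By Step 2, the pivot $p_{k-2d}$ is chosen after $T_{k-6d}$. Until that moment, all computed entries lie in columns up to $k-2d-1$, and in particular none lies in column $k$. By Lemma 3.6, the leading monomial of each nonzero test involves only columns up to $k-1$.

The outcome of such a test is therefore determined by the polynomial obtained by setting all later columns to zero, together with the ranking of the first $k-1$ columns. Both depend only on the node and on $p_1,\dots,p_{k-1}$. By induction along the tree, the execution up to $T_{k-6d}$ depends only on these pivots. ∎

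The matrices $\mathbf A(p)$ are extremely ill conditioned, so Theorem 3.5 is a statement about exact arithmetic.

## 4 Lower Bounds

In this section $p$ is uniformly random, and we consider only off-diagonal pairs and products.

### 4.1 Sequential model

**Theorem 4.1.** *For every online schedule with look-ahead $\lambda\le N$ and every $0<z\le\lambda^{-1/2}$,*
$$\mathbb E\,Q\ \ge\ \tfrac25\,zN^{5/2}-z^2SN-4zS\sqrt N-O(N^2),$$
*where the implied constant is absolute.*

We first identify two sources of loads: updating a pair, and catching up on a pair that was neglected. We then show that the two cannot both be small.

#### 4.1.1 Visits and ages

Since stores are free, we may assume that each partial sum exists in a single copy, which is written back when evicted and deleted once used. A *visit* of a pair is a maximal time interval during which the fast memory contains some partial sum of this pair.

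Every visit of $\{i,j\}$ except the last ends with the eviction of a partial sum that must be loaded again. The input $a_{ij}$ must also be loaded a first time. So the number of visits is at most the number of loads of partial sums.

For $1\le j\le\lfloor N/\lambda\rfloor-1$, *round $j$* is the interval $(T_{(j-1)\lambda},T_{j\lambda}]$. Let $V_j$ be the number of visits that start in this round, and $U_j$ the number of factor entries loaded in it. Then
$$Q\ge\sum_j(V_j+U_j).$$

Let $E_j$ be the set of pairs inside $R_{j\lambda-1}$, and let $n_j=|R_{j\lambda-1}|=N-j\lambda+1$. The *age* of a pair $e$ starts at $g_1(e)=0$. We set $g_{j+1}(e)=0$ if a visit of $e$ meets round $j$, and $g_{j+1}(e)=g_j(e)+1$ otherwise.

**Lemma 4.2.** $\displaystyle \mathbb E\,U_j\ \ge\ \frac{2\lambda}{n_j}\,\mathbb E\sum_{e\in E_j}g_j(e)-\lambda n_j-S.$

*Proof.* Let $k=j\lambda$ and $i\in R_k$, and suppose that $e=\{i,p_k\}$ has age $g=g_j(e)\ge1$. No product of $e$ is formed between $T_{(j-g-1)\lambda}$ and the start of round $j$.

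Take a column $l$ with $(j-g)\lambda\le l\le(j-1)\lambda$. None of its entries exists at $T_{(j-g-1)\lambda}$, so the product $\ell_{il}\ell_{p_kl}$ is not formed before round $j$. It is needed for $\ell_{ik}$, so it is formed during round $j$. Column $l$ is complete when this round starts. Thus $\ell_{il}$ is either in fast memory at that moment or loaded during the round.

There are more than $\lambda(g-1)$ such columns, and the entries $\ell_{il}$ are all distinct. Therefore
$$U_j\ \ge\ \lambda\sum_{i\in R_k}\big(g_j(\{i,p_k\})-1\big)-S .$$
Given $p_1,\dots,p_{k-1}$, the ages are fixed, and each pair of $E_j$ contains $p_k$ with probability $2/n_j$. ∎

#### 4.1.2 Balancing the two costs

Put $\beta_j=\lambda z/\sqrt{n_j}$, and define the potential
$$\varphi_j(g)=1-\big(\max\{0,\,1-\beta_jg\}\big)^2 .$$
It satisfies $\varphi_j(0)=0$ and $0\le\varphi_j\le\varphi_{j+1}\le1$. Write $\Delta_j(e)=\varphi_j(g_{j+1}(e))-\varphi_j(g_j(e))$.

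**Lemma 4.3.** $\displaystyle V_j+\sum_{e\in E_j}\big(\Delta_j(e)+2\beta_j^2g_j(e)\big)\ \ge\ 2\beta_j(|E_j|-S)-\beta_j^2|E_j|.$

*Proof.* We drop the index $j$ from $\beta$ and $\varphi$. Integrating $\varphi'(x)\ge2\beta-2\beta^2x$ over $[g,g+1]$ gives
$$\varphi(g+1)-\varphi(g)+2\beta^2g\ \ge\ 2\beta-\beta^2.\tag{3}$$
At most $S$ pairs are being visited when the round starts. They have age $0$, so their contribution is nonnegative.

Take any other pair, of age $g$. If it is not visited during the round, its contribution is the left side of (3). If it is visited, it adds at least $1$ to $V_j$, and so contributes at least $1-\varphi(g)+2\beta^2g$ in total. As $\varphi\le1$, this is again at least the left side of (3). Summing over the pairs proves the lemma. ∎

#### 4.1.3 Final result

*Proof of Theorem 4.1.* Each pair belongs to $E_j$ for an initial range of rounds. Since $\varphi_j\le\varphi_{j+1}\le1$, the sum of its $\Delta_j(e)$ over this range is at most $1$. The sum over all pairs is thus at most $N^2/2$.

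Let $\theta=\lambda z^2\le1$, so that $2\theta\lambda/n_j=2\beta_j^2$. From $Q\ge\sum_j(V_j+\theta U_j)$ and the two lemmas,
$$\mathbb E\,Q\ \ge\ \sum_j\Big(\beta_jn_j(n_j-1)-2\beta_jS-\tfrac12\beta_j^2n_j^2-\theta\lambda n_j-\theta S\Big)-\frac{N^2}2 .$$
Each of $\beta_jn_j$, $\beta_j^2n_j^2$ and $\theta\lambda n_j$ is at most $\lambda N$, and there are at most $N/\lambda$ rounds. Hence
$$\mathbb E\,Q\ \ge\ z\lambda\sum_jn_j^{3/2}-2zS\lambda\sum_jn_j^{-1/2}-z^2SN-O(N^2).$$
The $n_j$ are spaced by $\lambda$, and the smallest lies in $(\lambda,2\lambda]$. Comparison with integrals gives
$$\lambda\sum_j n_j^{3/2}\ge\tfrac25N^{5/2}-2\lambda N^{3/2},\qquad \lambda\sum_j n_j^{-1/2}\le2\sqrt N .$$
Finally, $z\lambda N^{3/2}\le\sqrt\lambda\,N^{3/2}\le N^2$. ∎

We also recall the segment argument of [7], to check that it holds in our model. Call *event* the start of a visit, the load of a factor entry, or the computation of a factor entry. There are at most $Q+N^2$ events. Cut the execution into segments of $2S$ events.

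A segment involves $x$ factor entries and $y$ pairs with $x+y\le3S$. By Lemma 3.4, it forms at most $\sqrt2\,S^{3/2}$ products. There are $\binom N3$ products in all, so
$$Q\ \ge\ \sqrt{2/S}\,\binom N3-N^2-2S.\tag{4}$$

**Corollary 4.4.** *For $S\le N^2$, every classical pivoting algorithm of degree $d$ has worst-case cost*
$$\Omega\Big(\frac{N^3}{\sqrt S}+\min\Big\{\frac{N^{5/2}}{\sqrt d},\frac{N^4}{S}\Big\}\Big).$$
*If $S=o(N^{3/2})$, every online schedule with look-ahead $1$ satisfies $\mathbb E\,Q\ge(\frac25-o(1))N^{5/2}$.*

*Proof.* All inputs must be loaded, so $Q\ge N^2/2$. This absorbs terms $-O(N^2)$ in the first statement, and (4) gives its first term. It also gives the second term when $6d>N$.

Otherwise, apply Theorem 3.5, and then Theorem 4.1 with $\lambda=6d$ and $z=\min\{\lambda^{-1/2},N^{3/2}/(5S)\}$. We get $\mathbb E\,Q\ge zN^{5/2}/5-O(N^2)$ for every outcome of the coins. By averaging, the same bound holds for the expected cost on some input $\mathbf A(p)$.

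The second statement is the case $\lambda=z=1$. ∎

In particular, when $S=o(N^2)$, a classical pivoting algorithm can reach $O(N^3/\sqrt S)$ only with tests of degree $\Omega(S/N)$.

### 4.2 Parallel model

With unlimited memory, all products can be formed early without evicting anything. The obstacle is now that their sums must reach the processors that finish each entry. We show that a fast schedule must concentrate its work on few processors.

**Theorem 4.5.** *Let $2^{20}\le P\le(N/\lambda)^5$. Suppose that an online schedule with look-ahead $\lambda$ satisfies*
$$\mathbb E\,W\le 2^{-16}\frac{N^2}{\lambda P^{3/5}}.$$
*Then, with probability at least $1/16$, some processor forms at least $2^{-12}N^3/(\lambda P^{9/10})$ products.*

#### 4.2.1 A short window

Put $\eta=2^{-8}$ and $h=N/P^{3/5}$. Choose a multiple $b$ of $\lambda$ with $N/P^{1/5}\le b\le2N/P^{1/5}$. These choices give
$$h\le b\le N/8,\qquad N\le\eta Ph,\qquad Ph^2\le Nb,\qquad Ph^{3/2}\sqrt{b/2}\le N^2.\tag{5}$$

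The first $N/2$ columns contain at least $N/(12b)$ disjoint groups of $3b$ consecutive columns. Since $\mathbb E\,W\le\eta^2Nh/\lambda$, there is a fixed $k_0\le N/2-3b$ such that the *window* $(T_{k_0},T_{k_0+3b}]$ lasts at most $12\eta^2bh/\lambda$ slots in expectation.

Let $I=\{k_0+b+1,\dots,k_0+2b\}$, and call the entries of these columns the *$I$-entries*. They are all computed inside the window, because $b\ge\lambda$. Divide the last third of the window into the $b/\lambda$ *rounds* $(T_{k-\lambda},T_k]$, where $k=k_0+2b+\lambda,\ k_0+2b+2\lambda,\dots,k_0+3b$. All $I$-entries exist before the first round.

A round is *early* if it starts at most $\eta bh$ slots after the start of the window. For round $k$, this event depends only on $p_1,\dots,p_{k-1}$. A round is *good* if it is early and lasts at most $\eta h$ slots.

By Markov's inequality, each round fails to be early with probability at most $12\eta$. The expected number of rounds that last more than $\eta h$ slots is at most $12\eta b/\lambda$. Hence
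$$\mathbb E\,\#\{\text{good rounds}\}\ \ge\ (1-24\eta)\frac b\lambda\ \ge\ \frac{7b}{8\lambda}.\tag{6}$$

A processor is *heavy* if it computes more than $\eta Nb/\sqrt P$ of the $I$-entries, and *light* otherwise. There are at most $Nb$ such entries, so at most $\sqrt P/\eta$ processors are heavy.

#### 4.2.2 The products needed in one round

The *targets* of round $k$ are the products $\ell_{il}\ell_{p_kl}$ with $i\in R_k$ and $l\in I$. Let $Y_k$ be the number of them that are formed, at any time, by heavy processors.

**Lemma 4.6.** $\ \mathbb E\,Y_k\ \ge\ \frac14Nb\,\Pr[\text{round $k$ is good}]-2\eta Nb.$

*Proof.* Condition on values of $p_1,\dots,p_{k-1}$ for which the round is early. The pivot $p_k$ is then uniform among at least $N/2$ indices.

Let $x_q$ be the number of $I$-entries that processor $q$ has computed or received before the round. It has received at most $\eta bh$ of them, so by (5)
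$$\sum_qx_q\le Nb+\eta Pbh\le2\eta Pbh .$$

A product is *exported* once some partial sum containing it has been sent. The first sender is necessarily the processor that formed it. We consider three kinds of targets.

*Targets exported before the round.* Let $Z_1$ be their number. Since the start of the window, processor $q$ has sent words of at most $\eta bh$ pairs. By Lemma 3.4, at most $x_q\sqrt{\eta bh/2}$ of its products from the columns $I$ have been exported. The pair of each such product contains $p_k$ with probability at most $4/N$. By (5),
$$\mathbb E\,Z_1\le\frac4N\cdot2\eta Pbh\sqrt{\eta bh/2}\le8\eta^{3/2}Nb=\tfrac12\eta Nb .$$

*Targets first exported during the round.* For each processor, count the $I$-entries of row $p_k$ that it has computed or received before the round. Let $D$ be the total of these counts. Then
$$\mathbb E\,D\le\frac2N\sum_qx_q\le\eta Ph.$$
During a good round, the total grows by at most $\eta Ph$, and each processor sends at most $\eta h$ words. A word contains at most one target for each $l\in I$, and a processor needs $\ell_{p_kl}$ to form that target. So in a good round, the number of targets of this kind is at most
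$$Z_2=\eta h\,(D+\eta Ph),\qquad\text{and}\qquad\mathbb E\,Z_2\le2\eta^2Ph^2\le2\eta^2Nb .$$

*Targets not exported by the end of the round.* Say that a processor *knows* a row if it has computed or received at least $b/4$ of its $I$-entries before the round. A light processor has
$$x_q\le\eta Nb/\sqrt P+\eta bh\le2\eta Nb/\sqrt P,$$
so it knows at most $8\eta N/\sqrt P$ rows. Let $Z_3$ be the number of indices $i$ such that some light processor knows both $i$ and $p_k$. Then
$$\mathbb E\,Z_3\le\frac2N\cdot P\Big(\frac{8\eta N}{\sqrt P}\Big)^2=\tfrac12\eta N .$$

Now suppose that the round is good. Call a row $i\in R_k$ *local* if at least $b/2$ of its $b$ targets are not exported by the end of the round. At least $N/2-2(Z_1+Z_2)/b$ rows are local.

For a local row $i$, the unexported targets were all formed by the processor $q$ that computes $\ell_{ik}$. This processor has therefore held at least $b/2$ of the $I$-entries of each of the rows $i$ and $p_k$. It receives at most $\eta h\le b/4$ words during the round, so it knew both rows beforehand. Thus $q$ is heavy for all but at most $Z_3$ local rows.

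With $Z=Z_1+Z_2+bZ_3$, every good round therefore satisfies
$$Y_k\ \ge\ \frac b2\Big(\frac N2-\frac{2(Z_1+Z_2)}b-Z_3\Big)\ \ge\ \frac{Nb}4-Z .$$
Since $Y_k,Z\ge0$ and $\mathbb E\,Z\le2\eta Nb$, the claimed inequality holds under our conditioning. When the round is not early, it is not good and the inequality is trivial. ∎

#### 4.2.3 Final result

*Proof of Theorem 4.5.* Different rounds have disjoint sets of targets, so heavy processors form at least $Y=\sum_kY_k$ products. By (6) and Lemma 4.6,
$$\mathbb E\,Y\ \ge\ \Big(\frac7{32}-2\eta\Big)\frac{Nb^2}\lambda\ \ge\ \frac{Nb^2}{8\lambda}.$$
Since $Y\le Nb^2/\lambda$ always, we have $Y\ge Nb^2/(16\lambda)$ with probability at least $1/16$. In that case, one of the at most $\sqrt P/\eta$ heavy processors forms at least
$$\frac{\eta Nb^2}{16\lambda\sqrt P}\ \ge\ 2^{-12}\frac{N^3}{\lambda P^{9/10}}$$
products. ∎

**Corollary 4.7.** *Fix $d$ and the balance constant $\gamma$. There is $P_0$ such that, for $P_0\le P\le N^2$, every balanced classical pivoting algorithm of degree $d$ has worst-case cost*
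$$\Omega\Big(\frac{N^2}{P^{3/5}}+\frac{N^3}{P\sqrt S}\Big).$$

*Proof.* By Theorem 3.5, it suffices to bound $\mathbb E\,W$ for a balanced online schedule with $\lambda=6d$. For large $P_0$, the condition on $P$ in Theorem 4.5 holds. If its hypothesis on $\mathbb E\,W$ fails, we have the first term. Suppose that it holds. For large $P_0$, the conclusion of the theorem excludes balanced work, so the input is balanced.

A processor then starts with or receives at most $X=W+\gamma N^2/P$ words. To compute a factor entry, it must obtain a word containing the corresponding $a_{ij}$. So it holds at most $X$ distinct factor entries during the execution. If it forms a product of some pair, it must send a word of that pair or compute the factor entry of that pair. So its products concern at most $2X$ pairs, and by Lemma 3.4 there are at most $X^{3/2}$ of them.

Theorem 4.5 now gives $X=\Omega(N^2/P^{3/5})$ with probability at least $1/16$. For large $P_0$ the same holds for $W$, which proves the first term.

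The second term is larger only if $S<N^2/P^{4/5}$, and follows from the standard argument of [17]. In $S$ consecutive slots, a processor uses at most $2S$ factor entries. Its products concern at most $4S$ pairs, since each such pair is sent, finished, or still held at the end. Lemma 3.4 gives $W+S=\Omega(N^3/(P\sqrt S))$, and $S=O(\mathbb E\,W)$ by the first term. ∎

## 5 Communication-Optimal Algorithms

Both algorithms of this section perform exact diagonal pivoting and are classical of degree $1$. They follow the blocked scheme used in LAPACK [18], in which $\tilde a_{ij}=\tilde a_{ji}$ is an accumulator initialized to $a_{ij}$.

> **Algorithm 1: Generic blocked Cholesky with diagonal pivoting.**
> While $n>0$ indices remain, choose a width $b\le n$. Let the *panel* $K$ consist of the next $b$ columns.
>
> 1. For each $k\in K$, in order:
>    - *Search.* Choose $p_k\in R_{k-1}$ with the largest $\tilde a_{p_kp_k}$, and set $\ell_{p_kk}=\sqrt{\tilde a_{p_kp_k}}$.
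>    - *Column.* For $i\in R_k$, set $\ell_{ik}=\big(\tilde a_{ip_k}-\sum_{l\in K,\,l<k}\ell_{il}\ell_{p_kl}\big)/\ell_{p_kk}$.
>    - *Diagonal.* For $i\in R_k$, subtract $\ell_{ik}^2$ from $\tilde a_{ii}$.
> 2. *Update.* For each remaining pair $i\neq j$, subtract $\sum_{l\in K}\ell_{il}\ell_{jl}$ from $\tilde a_{ij}$.

### 5.1 VPC: Variable Panel Cholesky

#### 5.1.1 Algorithm description

We assume $N\ge16$ and $16\le S\le N^2$.

If $S\ge N^{3/2}$, VPC takes $b=\min\{n,\lfloor S/N\rfloor-1\}$ and keeps the panel in fast memory.

Otherwise it takes $b=\lceil\sqrt n\rceil$. To compute a column, it holds $S-3$ accumulators at a time and reads the panel entries that they need. The update is a SYRK, in which each block of accumulators is loaded once and the panel is read column by column. By default the blocks are squares of side $\lfloor\sqrt S\rfloor-1$.

In the regime $1\ll S\ll N$, we use instead the triangle blocks of [7, Section 5.1]. Let $c\ge\kappa$ be prime, and split $c\kappa$ indices into $\kappa$ groups of size $c$. That construction gives $c^2$ sets, each with one index per group, such that every pair of indices from different groups lies in exactly one set.

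We take the largest $\kappa$ with $\kappa(\kappa+1)/2<S$ and the smallest prime $c\ge\max\{n/\kappa,\kappa\}$, and we pad with dummy indices. The pairs inside each set form one block. The pairs inside each group are handled with square blocks.

#### 5.1.2 Communication cost analysis

The searches, the diagonal updates and the accumulators of the pivot columns cost $O(N^2)$ loads in total. Each update loads at most $n^2/2$ accumulators.

If $S\ge N^{3/2}$, there are $O(N^2/S)$ panels and no factor entry is ever loaded. Thus $Q=O(N^4/S)$.

Now let $S<N^{3/2}$. A column preceded by $g$ others in its panel loads at most $g\big(n+\lceil n/(S-3)\rceil\big)$ factor entries. For one panel, these loads and the accumulators of the update amount to at most
$$\frac{b(b-1)}2\,n\,\big(1+O(1/S)\big)+\frac{n^2}2+O(nb)\ \le\ bn^{3/2}\big(1+O(1/S)\big)+O(nb).$$
With square blocks, the update also loads $O(n^2b/\sqrt S+nb)$ factor entries. Summing over the panels,
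$$\sum bn^{3/2}=\tfrac25N^{5/2}+O(N^2),\qquad\sum bn^2=\tfrac13N^3+O(N^{5/2}).$$
Hence $Q\le\frac25N^{5/2}+O(N^3/\sqrt S)$.

With triangle blocks, the update loads at most $c^2\kappa b+O(c^2b)$ factor entries. As $S\to\infty$, we have $\kappa\sim\sqrt{2S}$, and the prime number theorem gives $c\sim\max\{n/\kappa,\kappa\}$ uniformly in $n$. The total over all panels is therefore at most
$$(1+o(1))\Big(\frac{N^3}{3\kappa}+\kappa^3N\Big).$$
If $S=o(N)$, both $\kappa^3N$ and $N^{5/2}$ are $o(N^3/\sqrt S)$. Together with (4) and Corollary 4.4, this proves the following.

**Theorem 5.1.** *For $N\ge16$ and $16\le S\le N^2$, VPC performs*
$$O\Big(\frac{N^3}{\sqrt S}+\min\Big\{N^{5/2},\frac{N^4}S\Big\}\Big)$$
*loads. This order is optimal among classical pivoting algorithms of any fixed degree. Moreover:*

1. *If $S\to\infty$ and $S=o(N)$, its cost is $(1+o(1))\frac{N^3}{3\sqrt2\sqrt S}$. This constant is optimal among all classical algorithms.*
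2. *If $S/N\to\infty$ and $S=o(N^{3/2})$, its cost is $(\frac25+o(1))N^{5/2}$. This constant is optimal among online schedules with look-ahead $1$.*

### 5.2 TGC: Two-Grid Cholesky

In a two-dimensional layout, a column lies on only $\sqrt P$ processors, and fetching it takes $N/\sqrt P$ slots. TGC skews the layout so that every column is spread over many more processors. It computes the columns on a rectangular grid and performs the updates on a separate three-dimensional grid.

#### 5.2.1 Algorithm description

Let $u,v$ be positive integers with $v^2\le u$, $u^2v\le P$ and $uv\le N$. Put
$$m=\lceil N/(uv)\rceil,\qquad b=v^2m .$$
All panels have width $b$, except possibly the last. We view $u^2v$ of the processors both as a $uv\times u$ grid and as a $u\times u\times v$ grid. The data are stored on the first grid as follows.

| Word | Owner |
|---|---|
| $\tilde a_{ij}$ with $i>j$ | $\big((i+j)\bmod uv,\ j\bmod u\big)$ |
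| $\tilde a_{ii}$ | $(i\bmod uv,\ 0)$ |
| $\ell_{il}$ | $(i\bmod uv,\ l\bmod u)$ |

Step $k$ runs on the first grid.

1. Find $p_k$ by a reduction in grid column $0$. Broadcast $p_k$ and $\ell_{p_kk}$.
2. In each grid column, broadcast the panel entries $\ell_{p_kl}$ stored there.
3. For each of its remaining rows $i$, each processor sums the products $-\ell_{il}\ell_{p_kl}$ over its panel entries. Reduce these sums along the grid rows to grid column $k\bmod u$.
4. Send each $\tilde a_{ip_k}$ to the owner of $\ell_{ik}$. This processor computes $\ell_{ik}$ and sends a copy to the owner of $\tilde a_{ii}$, which updates the diagonal.

The update runs on the second grid, as a three-dimensional matrix product in the manner of [21]. Let $\Lambda_{\alpha\delta}$ be the part of the panel with remaining rows $i\equiv\alpha\pmod u$ and columns $l\equiv\delta\pmod v$.

5. Gather $\Lambda_{\alpha\delta}$ on processor $(\alpha,\alpha,\delta)$. Broadcast it to the processors $(\alpha,\cdot,\delta)$, and then to the processors $(\cdot,\alpha,\delta)$.
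6. Processor $(\alpha,\beta,\delta)$ with $\alpha\ge\beta$ handles the remaining pairs whose residues modulo $u$ are $\alpha$ and $\beta$. For each pair, it sums the products over its panel columns.
7. Send each sum to the owner of the corresponding accumulator, which adds it.

#### 5.2.2 Communication cost analysis

We use two standard facts. An exchange in which each processor sends and receives at most $x$ words takes $x$ slots, by König's edge-coloring theorem. A broadcast or reduction of $x$ words takes $O(x+\log P)$ slots on a pipelined binary tree, and disjoint groups can work simultaneously.

Each processor owns panel entries in at most $m$ rows and at most $\lceil b/u\rceil\le m$ columns. Stages 1 to 3 therefore take $O(m+\log P)$ slots.

In stage 4, the owner of $\tilde a_{ip_k}$ determines $i$ modulo $uv$, whichever of $i$ and $p_k$ is larger. So each processor sends and receives $O(m)$ words, *whatever the pivot*. The $N$ steps take $O(Nm+N\log P)$ slots in total.

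A block $\Lambda_{\alpha\delta}$ has at most $vm$ rows and $vm$ columns, and each processor owns at most $m^2$ panel entries. Stage 5 thus takes $O(v^2m^2+\log P)$ slots.

In stage 7, a processor sends at most $v^2m^2$ sums. It owns at most $vm^2$ off-diagonal accumulators, and receives at most $v$ sums for each. One update therefore takes $O(bm+\log P)$ slots, and there are at most $N/b$ updates. Altogether,
$$W=O\Big(\frac{N^2}{uv}+N\log P\Big).$$

Each processor uses $O(v^2m^2)=O(N^2/u^2)$ words of memory. It starts with $O(vm^2)=O(N^2/(u^2v))$ input words, and the number of products that it forms is
$$O\Big(Nm^2+\frac Nb\,v^3m^3\Big)=O\Big(\frac{N^3}{u^2v}\Big).$$

It remains to choose $u$ and $v$. Let $C$ be a large enough constant, and suppose that $S\ge CN^2/P$ and $P\le N^{5/3}$. Take
$$v=\Big\lfloor\min\Big\{P^{1/5},\frac{SP}{CN^2}\Big\}\Big\rfloor,\qquad u=\big\lfloor\sqrt{P/v}\big\rfloor .$$
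Then $v^2\le u$, $P/4\le u^2v\le P$, and $\frac12\sqrt{Pv}\le uv\le P^{3/5}\le N$. The memory used is $O(N^2v/P)$, which is at most $S$ by the choice of $C$. With Corollary 4.7, we obtain the following.

**Theorem 5.2.** *There is a constant $C$ such that, for $P\le N^{5/3}$ and $S\ge CN^2/P$, TGC has balanced input, balanced work, and cost*
$$W=O\Big(\frac{N^3}{P\sqrt S}+\frac{N^2}{P^{3/5}}+N\log P\Big).$$
*If moreover $P\ge P_0$ and $P^{3/5}\log P\le N$, this order is optimal among balanced classical pivoting algorithms of any fixed degree.*

Extra memory thus lowers the order of the cost until the machine can hold about $P^{1/5}$ copies of the matrix. Without pivoting, it helps up to $P^{1/3}$ copies.

## 6 Conclusion

We have determined the order of the communication cost of classical Cholesky factorization with symmetric pivoting, in the sequential and parallel ranges of Theorems 5.1 and 5.2. Symmetry saves a factor $\sqrt2$ when the elimination order is known. When the order must be discovered, preserving symmetry can cost a polynomial factor. This cost comes from what the schedule does not yet know, so a bound that depends only on the graph of arithmetic operations cannot detect it.

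Several questions remain open. We do not know the leading constants for $S\gg N^{3/2}$ or in the parallel model, nor the best trade-off between words and messages. The method of Section 4 may apply to other kernels that choose their next column adaptively, such as LU with rook pivoting. Finally, it would be interesting to know whether additional arithmetic can reproduce the exact pivots of diagonal pivoting with less communication than our bounds allow.
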